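# Matrix Kesten Recursion at Finite $N$: Exact Solution for Unitarily Invariant Noise and the Domain of Attraction of the Inverse-Wishart Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gautié, Bouchaud and Le Doussal solved the $N\times N$ matrix Kesten recursion for Gaussian noise in the continuum limit, where its stationary law is the inverse-Wishart ensemble. For Hermitian matrices ($\beta=2$) we remove both restrictions. For every unitarily invariant positive definite noise and every step size, the joint law of the eigenvalues is obtained by applying one differential operator to the law of $N$ scalar Kesten recursions. This holds at all times, and in the stationary state whenever it exists. If the Cholesky pivots of the noise are independent, the stationary state is one of free fermions, whose kernel we compute. For both $\beta=1$ and $\beta=2$, at fixed $N$, we give necessary and sufficient conditions on an invariant positive definite noise for the continuum limit to be inverse-Wishart. We also prove the Hua–Pickrell limit conjectured by the same authors, with their recursion written in an order that preserves self-adjointness.

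## 1. Introduction

Multiplicative noise acting on a constant source produces power laws. The basic example is the recursion $z_{n+1}=\xi_n(\epsilon+z_n)$, whose stationary tail was found by Kesten [1]. The full stationary law is seldom explicit, but it becomes an inverse-gamma law in the continuum limit [2].

Gautié, Bouchaud and Le Doussal [3] proposed the matrix version
$$Z_{n+1}=\sqrt{\epsilon I+Z_n}\;\xi_n\,\sqrt{\epsilon I+Z_n},\tag{1}$$
for real symmetric ($\beta=1$) or Hermitian ($\beta=2$) matrices. Their main result concerns $\epsilon\to0$, with $\xi_n\simeq(1+m\epsilon)I+\sigma\sqrt\epsilon\,B_n$ and $B_n$ drawn from the GOE or GUE. For $m<\sigma^2/\beta$ the limiting diffusion has an inverse-Wishart stationary law, with eigenvalue density proportional to
$$|\Delta(\lambda)|^\beta\prod_{i=1}^N\lambda_i^{\beta(m/\sigma^2-N+1)-2}\,e^{-\beta/(\sigma^2\lambda_i)},\qquad \Delta(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j).\tag{2}$$
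For $\beta=2$ they solved its dynamics through free fermions in a Morse potential. They left the discrete recursion at finite $N$ as an open problem.

Our first aim is to solve that problem for $\beta=2$ and arbitrary invariant positive definite noise (Theorems 1 and 2). The matrix recursion reduces exactly to $N$ scalar ones, whose multipliers are the Cholesky pivots of $\xi_n$. No density or moment assumption is needed.

Our second aim is to find exactly when (2) arises. For $\beta=1,2$, Theorem 4 characterizes the invariant positive definite noises whose stationary laws converge to (2). The same argument gives the Hua–Pickrell limit conjectured in [3] (Theorem 5).

### 1.1 Continuous, discrete and free models

In continuous time, the inverse-Wishart law also appears in the matrix Dufresne identities of Rider and Valkó [4] and of Grabsch and Texier [5]. Assiotis [6] obtained the Hua–Pickrell law in a Hermitian Bougerol identity.

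In discrete time, Arista, Bisi and O'Connell [7] solved (1) for one family of noises, the real matrix Beta II laws. For general orthogonally invariant noise, Kołodziejek and Szpojankowski [8] showed that a diagonal entry of the stationary matrix is a scalar Kesten variable, and deduced the tail of the largest eigenvalue. The free limit is treated in [8, 9], and a version for expected characteristic polynomials in [10]. These works do not give the joint eigenvalue law for a general noise.

### 1.2 Definition of the model

Let $\mathcal H$ be the space of real symmetric or Hermitian $N\times N$ matrices, with the Hilbert–Schmidt norm, and let $\Omega$ be the positive definite cone. A random matrix is *invariant* if its law is unchanged under conjugation by $O(N)$ for $\beta=1$, or by $U(N)$ for $\beta=2$.

Throughout, the $\xi_n$ are i.i.d. copies of an invariant $\xi\in\Omega$. We study
$$Z_{n+1}=\xi_n^{1/2}(Z_n+C_n)\,\xi_n^{1/2},\tag{3}$$
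where the $C_n$ are i.i.d. copies of an invariant $C\in\mathcal H$. The two sequences and $Z_0$ are independent.

Take $C=\epsilon I$. The right sides of (1) and (3) both have the eigenvalues of $\xi_n(\epsilon I+Z_n)$, so the two recursions define the same Markov chain of eigenvalues. Both preserve invariance, so an invariant $Z_0\ge0$ gives the same law of $Z_n$ in both.

We write $Z_\infty$ for the limit in law of $Z_n$ started from $0$, when it exists. It is invariant and stationary. Reversing the order of the noises shows that, for $Z_0=0$,
$$Z_n\overset{\rm law}{=}\sum_{k=1}^nM_kC_kM_k^*,\qquad M_k=\xi_1^{1/2}\cdots\xi_k^{1/2}.\tag{4}$$
For a unit vector $v$ we have $\|M_k^*v\|^2=\|M_{k-1}^*v\|^2\langle u,\xi_ku\rangle$, where $u$ is a unit vector determined by $\xi_1,\dots,\xi_{k-1}$. By invariance,
$$S_k=\log\|M_k^*v\|^2\ \text{ is a random walk with steps distributed as }\ X=\log\xi_{11}.\tag{5}$$
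For $C=\epsilon I$ the sum (4) is increasing. Hence $Z_\infty$ exists if and only if $\sum_ke^{S_k}<\infty$ almost surely (compare [8]). In that case $M_k\to0$, and the initial condition is forgotten.

### 1.3 Outline

Section 2 contains the exact solution for $\beta=2$. Section 3 treats the continuum limit for both symmetry classes. Section 4 compares the methods with earlier ones. Appendix A proves a random walk estimate, and Appendix B shows why Section 2 does not carry over to $\beta=1$.

## 2. Finite $N$ recursion in discrete time

In this section $\beta=2$. Let $\xi_{[j]}$ be the leading $j\times j$ block of $\xi$. The *pivots* of $\xi$ are
$$a_j=a_j(\xi)=\det\xi_{[j]}/\det\xi_{[j-1]},\qquad a_1=\xi_{11}.$$
Equivalently $a_j=L_{jj}^2$, where $\xi=LL^*$ is the Cholesky factorization with $L$ lower triangular. Let $c$ be the diagonal of $C$.

Products of vectors are taken componentwise, and $a^r=\prod_ja_j^{r_j}$. We set $\delta=(N-1,\dots,1,0)$, so that $\Delta(\delta)=\prod_{k<N}k!$. A symmetric function $F$ on $\mathbb R^N$ is also viewed as a function of a matrix, through its eigenvalues. Define
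$$\mathcal DF=\frac1{\Delta(\delta)}\,\partial^\delta(\Delta F),\qquad \partial^\delta=\partial_1^{N-1}\partial_2^{N-2}\cdots\partial_N^{0}.\tag{6}$$

### 2.1 Finite-time solution: mapping to $N$ scalar recursions

First suppose that $\xi$ and $C$ have fixed spectra, and let $t$ be the spectrum of $\xi$. Let $H\in\mathcal H$ have spectrum $x$. For integers $r_1>\dots>r_N\ge0$, let $s_r(x)=\det(x_i^{r_j})/\Delta(x)$ be the Schur polynomial, which satisfies $s_r(\mathbf 1)=\Delta(r)/\Delta(\delta)$.

We use three classical integrals over $U(N)$, extended by continuity to coinciding arguments:
$$\mathbb E\,s_r(\xi H)=\frac{s_r(t)\,s_r(x)}{s_r(\mathbf 1)},\tag{7}$$
$$\mathbb E\,a^{r-\delta}=\frac{\Delta(\delta)\det(t_i^{r_j})}{\Delta(r)\Delta(t)}\qquad\text{for all }r\in\mathbb C^N,\tag{8}$$
$$F_u(x):=\int e^{\operatorname{tr}(V\operatorname{diag}(u)V^*H)}dV=\frac{\Delta(\delta)\det(e^{u_ix_j})}{\Delta(u)\Delta(x)}.\tag{9}$$
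The first follows from Schur's lemma, the second is the Gelfand–Naimark integral [11], and the third is the Harish-Chandra–Itzykson–Zuber integral [12].

The transition operator of the eigenvalues is $\mathsf P=\mathsf A\mathsf M$, where
$$\mathsf MF(x)=\mathbb EF(\xi^{1/2}H\xi^{1/2}),\qquad \mathsf AF(x)=\mathbb EF(H+C).$$
Both operators preserve symmetric polynomials. We claim that on these polynomials
$$\Delta(x)\,\mathsf MF(x)=\mathbb E\big[a^{-\delta}(\Delta F)(ax)\big],\qquad \Delta(x)\,\mathsf AF(x)=\mathbb E\big[(\Delta F)(x+c)\big].\tag{10}$$

For the first identity take $F=s_r$. The right side of (8) is symmetric in $r$. Expanding the determinant over permutations $\tau$ therefore gives
$$\mathbb E\big[a^{-\delta}\det((a_ix_i)^{r_j})\big]=\sum_\tau\operatorname{sgn}(\tau)\,x^{\tau r}\,\mathbb E\,a^{\tau r-\delta}=\det(x_i^{r_j})\,\frac{s_r(t)}{s_r(\mathbf 1)}.$$
By (7) this equals $\Delta\,\mathsf Ms_r$.

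For the second identity take $F=F_u$. Since $\mathbb Ee^{u\cdot c}$ is symmetric in $u$, both sides equal $\Delta(x)F_u(x)\,\mathbb Ee^{u\cdot c}$. Now compare coefficients in the Cauchy–Binet expansion $F_u(x)=\Delta(\delta)\sum_rs_r(u)s_r(x)/\prod_jr_j!$. This proves (10).

Apply $\partial^\delta$ to (10). The chain rule produces a factor $a^\delta$, which cancels the weight $a^{-\delta}$. Thus $\mathcal D\mathsf MF(x)=\mathbb E\,(\mathcal DF)(ax)$ and $\mathcal D\mathsf AF(x)=\mathbb E\,(\mathcal DF)(x+c)$, so that
$$\mathcal D\mathsf PF(x)=\mathbb E\,(\mathcal DF)\big(a(x+c)\big).\tag{11}$$

It remains to invert $\mathcal D$. Given $x$, let $\zeta_1,\dots,\zeta_N$ be independent, with $\zeta_j$ a convex combination of $x_j,\dots,x_N$ whose weights are uniform on the simplex. Then every symmetric polynomial $G$ satisfies
$$G(x)=\mathbb E\,\mathcal DG(\zeta).\tag{12}$$
By continuity it suffices to check this for distinct $x_i$. The Hermite–Genocchi formula for divided differences reads
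$$\frac{\mathbb Ef^{(N-j)}(\zeta_j)}{(N-j)!}=\sum_{i\ge j}\frac{f(x_i)}{\prod_{l\ge j,\,l\ne i}(x_i-x_l)}.$$
Apply it to the $j$th variable of $\Delta G$, for every $j$. This gives a sum over indices $i_j\ge j$. By antisymmetry only distinct indices contribute, which forces $i_j=j$. The remaining term is $(\Delta G)(x)/\Delta(x)$, as claimed.

We arrive at the main result of this section.

**Theorem 1.** *Let $\beta=2$, and let $\xi\in\Omega$ and $C\in\mathcal H$ have arbitrary invariant laws. Let $a^{(n)}$ be the pivots of $\xi_n$ and $c^{(n)}$ the diagonal of $C_n$. Define*
$$z_j^{(n+1)}=a_j^{(n)}\big(z_j^{(n)}+c_j^{(n)}\big),\qquad j=1,\dots,N,\tag{13}$$
*where $z^{(0)}=\zeta$ is built from the eigenvalues of $Z_0$, independently of the noise. In particular $z^{(0)}=0$ if $Z_0=0$. Then, for all $n$ and all symmetric $F\in C_c^\infty(\mathbb R^N)$,*
$$\boxed{\ \mathbb E\,F(Z_n)=\mathbb E\,\mathcal DF\big(z^{(n)}\big).\ }\tag{14}$$

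*Proof.* Condition on the spectra of $Z_0$ and of all the noise matrices. Their eigenbases are then independent, and those of the noise may be taken Haar distributed. For polynomial $F$, apply (12) to $G=\mathsf P_0\cdots\mathsf P_{n-1}F$, and use (11) $n$ times.

Under this conditioning all the variables lie in a bounded cube. There a smooth symmetric function is a limit of symmetric polynomials in $C^{N(N-1)/2}$, so (14) holds conditionally for smooth $F$. Since $F$ and $\mathcal DF$ are bounded, we can average over the spectra. ∎

For $N=1$, formula (14) is the scalar recursion itself. For $N=2$ it reads
$$\mathbb EF(Z_n)=\mathbb E\big[F(z)+(z_1-z_2)\,\partial_1F(z)\big],\qquad z=z^{(n)}.$$
If $\xi$ has fixed eigenvalues $t_1>t_2$, then $a_1$ is uniform on $[t_2,t_1]$ and $a_2=t_1t_2/a_1$. As this example shows, the scalar recursions may have correlated multipliers, but they do not interact.

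### 2.2 The stationary state

**Theorem 2.** *Let $\beta=2$, $C=\epsilon I$, and let $\xi\in\Omega$ be invariant. If $Z_\infty$ exists, then all the series*
$$z_j=\epsilon\sum_{k\ge1}a_j^{(1)}\cdots a_j^{(k)},\qquad j=1,\dots,N,$$
*converge almost surely. Let $\rho$ be their joint law. The eigenvalues of $Z_\infty$, listed in random order, have the law*
$$P_{\rm stat}(\lambda)=\frac{\Delta(\lambda)}{N!\,\Delta(\delta)}\sum_\tau\operatorname{sgn}(\tau)\,\big[(-\partial)^\delta\rho\big](\tau\lambda),\tag{15}$$
*in the sense of distributions.*

*Proof.* Let $L_k$ be the Cholesky factor of $\xi_k$, and set
$$W_n=\epsilon\sum_{k=1}^n(L_1\cdots L_k)(L_1\cdots L_k)^*.$$
Then $W_n=L_1(\epsilon I+W'_{n-1})L_1^*$, where $W'_{n-1}$ is a copy of $W_{n-1}$ independent of $\xi_1$. Also $L_1=\xi_1^{1/2}V$, with $V$ a unitary function of $\xi_1$. By induction, $W_n$ is invariant and has the law of $Z_n$ started from $0$.

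Triangularity gives $(W_n)_{jj}\ge\epsilon\sum_{k\le n}a_j^{(1)}\cdots a_j^{(k)}$. These increasing sums are therefore tight, so they converge almost surely. They have the joint law of $z^{(n)}$. Letting $n\to\infty$ in (14) gives $\mathbb EF(Z_\infty)=\mathbb E\,\mathcal DF(z)$, which is (15). ∎

### 2.3 The case of independent pivots: non-interacting fermions

Keep the assumptions of Theorem 2, and suppose that $a_1,\dots,a_N$ are independent. This holds for Wishart, inverse-Wishart and Beta II noise. More generally it holds for the multiplicative Pólya ensembles of Kieburg and Kösters [13], whose spherical transforms factorize.

For a fixed spectrum, (8) shows that the measure $a^{-\delta}\,\mathbb P(da)$ has a symmetric Mellin transform. It is therefore symmetric, and it remains so after averaging over spectra. The factors of a symmetric product measure are proportional. Thus, if $\omega$ is the law of $a_N$, the law of $a_{N-k}$ is
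$$\omega_k(da)=\frac{a^k\,\omega(da)}{\mu_k},\qquad \mu_k=\int a^k\,\omega(da)<\infty,\qquad 0\le k<N.$$
Formula (10) then becomes
$$\Delta\,\mathsf PF=\frac{T^{\otimes N}(\Delta F)}{\mu_0\cdots\mu_{N-1}},\qquad Tf(x)=\int f\big(a(x+\epsilon)\big)\,\omega(da).$$
The antisymmetric function $\Delta F$ evolves as $N$ free fermions. The scalar Kesten operator $T$ takes the place of the Morse propagator of [3].

Let $y_k=z_{N-k}$ be the scalar Kesten variable with multiplier law $\omega_k$, and let $\rho_k$ be its law. Set
$$\ell_k(f)=\frac{\mathbb Ef^{(k)}(y_k)}{k!},\qquad Q_k=\frac{(-\partial)^k\rho_k}{k!}.$$

**Corollary 3.** *Under the assumptions of Theorem 2, suppose the pivots are independent. There are unique monic polynomials $P_j$ of degree $j$ with $\ell_k(P_j)=\delta_{jk}$ for $0\le j,k<N$. They satisfy $TP_j=\mu_jP_j$. For $h\in C_c^\infty(\mathbb R)$, the eigenvalues of $Z_\infty$ obey*
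$$\mathbb E\prod_i\big(1+h(\lambda_i)\big)=\det\big[\delta_{jk}+\ell_k(hP_j)\big]_{0\le j,k<N}.\tag{16}$$
*If the $Q_k$ are locally integrable functions, which is the case when $\xi$ has a density, the eigenvalues form a determinantal process with kernel*
$$K_N(x,y)=\sum_{k=0}^{N-1}P_k(x)\,Q_k(y).\tag{17}$$

*Proof.* Assume $N\ge2$, the case $N=1$ being immediate. The function $\log\int a^s\,\omega(da)$ is convex on $[0,N-1]$. Its left derivative at $N-1$ is $\mathbb E\log a_1$, which is negative because $S_k\to-\infty$. Hence $\mu_0>\dots>\mu_{N-1}$.

For $k<j<N$ we thus have $\int a^{j-k}\omega_k(da)=\mu_j/\mu_k<1$, and Minkowski's inequality gives $\mathbb Ey_k^{j-k}<\infty$. The matrix $\ell_k(x^j)$ is finite and triangular with unit diagonal, which defines the $P_j$. Next,
$$(Tf)^{(k)}(x)=\mu_k\int f^{(k)}\big(a(x+\epsilon)\big)\,\omega_k(da).$$
Stationarity of $y_k$ gives $\ell_kT=\mu_k\ell_k$ on polynomials of degree less than $N$, and so $TP_j=\mu_jP_j$.

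The $y_k$ are independent. For $F=\prod_if(x_i)$, Theorem 2 therefore gives $\mathbb EF(Z_\infty)=\det[\ell_k(fP_j)]$. Take $f(x)=(1+h(x))\psi(x/R)$, with $\psi$ a smooth cutoff equal to $1$ near $0$. The function $(fP_j)^{(k)}$ is $O((1+|x|)^{(j-k)_+})$ uniformly in $R\ge1$, so letting $R\to\infty$ proves (16). When the $Q_k$ are functions, the right side of (16) is the Fredholm determinant $\det(1+K_Nh)$.

Finally, suppose that $\xi$ has a density. By (1), so does $Z_\infty$. By (15), the distribution $W=\det[Q_k(x_i)]$ is then a nonzero locally integrable function away from the diagonals.

Fix a point $y$. We can choose test functions $h_1,\dots,h_N$ with disjoint supports avoiding $y$, such that $W(h_1\otimes\dots\otimes h_N)=\det[\ell_k(h_i)]\ne0$. For $h$ supported near $y$, Cramer's rule expresses each $\ell_k(h)$ as a fixed linear combination of the numbers $W(h_1\otimes\dots\otimes h\otimes\dots\otimes h_N)$. Each of these integrates $h$ against an integrable function. So $Q_k$ is integrable near $y$. ∎

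*Beta II noise.* Let $\epsilon=1$ and $\omega(da)\propto a^{p-1}(1+a)^{-p-q}da$, with $p>0$ and $q-p>2(N-1)$. The scalar solution of [14] gives
$$\rho_k(dy)\propto[y(1+y)]^k\,w(y)\,dy,\qquad w(y)=y^{p-1}(1+y)^{-q}.$$
Then $Q_k/w$ is a polynomial of degree at most $k$, and (15) reduces to $P_{\rm stat}\propto\Delta^2\prod_iw(\lambda_i)$. This is the Hermitian counterpart of the solution in [7].

*A matrix Dickman law.* Let $\epsilon=1$ and $\xi=I-vv^*$, where $v$ has density proportional to $(1-\|v\|^2)^{\theta-1}$ in the unit ball of $\mathbb C^N$, with $\theta>1$. The leading minors are $1-\sum_{i\le j}|v_i|^2$. By the stick-breaking property of the Dirichlet law, the pivots are independent, with $\omega_k={\rm Beta}(\theta+k,1)$.

Hence $y_k$ is the sum of the points of a Poisson process of intensity $(\theta+k)\,dx/x$ on $(0,1)$, and
$$\ell_k(e^{sx})=\frac{e^{\theta g(s)}\phi(s)^k}{k!},\qquad g(s)=\int_0^1\frac{e^{sx}-1}{x}\,dx,\qquad \phi(s)=se^{g(s)}.$$
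On the imaginary axis $|e^{g(s)}|=O(1/|s|)$, so Fourier inversion gives $Q_k$ as a continuous function. On a small circle around $0$,
$$P_k(x)=k!\oint\frac{du}{2\pi i}\,\frac{e^{ux-\theta g(u)}\,\phi'(u)}{\phi(u)^{k+1}},$$
as one checks by applying $\ell_j$ under the integral. Summing the geometric series in (17) gives
$$K_N(x,y)=\int_{i\mathbb R}\frac{ds}{2\pi i}\oint\frac{du}{2\pi i}\;e^{ux-sy+\theta(g(s)-g(u))}\,\phi'(u)\,\frac{(\phi(s)/\phi(u))^N-1}{\phi(s)-\phi(u)}.$$

## 3. Continuum limit

Now $\beta$ is $1$ or $2$, $N$ is fixed, and the invariant law of $\xi\in\Omega$ depends on $\epsilon\to0$. We fix $\sigma>0$ and $m$ such that
$$\gamma:=\sigma^2/\beta-m>0.$$
A family of random variables is called tight if it is bounded in probability as $\epsilon\to0$. We normalize the GOE and GUE as in [3], by $\mathbb E(\operatorname{tr}HB)^2=\frac2\beta\operatorname{tr}H^2$.

### 3.1 Inverse-Wishart and Hua–Pickrell limits

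Put $\eta=\xi-I$ and $X=\log\xi_{11}$, and let
$$A_\epsilon(x)=\epsilon+\mathbb E\big[\min(-X,x);\,X<-1\big].$$
Consider the following conditions.

- **(C1)** $\mathbb P(\|\eta\|>r)=o(\epsilon)$ for every $r>0$.
- **(C2)** $\mathbb E[\eta;\|\eta\|\le\frac12]=\epsilon mI+o(\epsilon)$.
- **(C3)** $\mathbb E[(\operatorname{tr}H\eta)^2;\|\eta\|\le\frac12]=\frac{2\sigma^2}{\beta}\,\epsilon\operatorname{tr}H^2+o(\epsilon)$ for every $H\in\mathcal H$.
- **(C4)** $J_\epsilon:=\mathbb E[X/A_\epsilon(X);\,X>1]\to0$.

**Theorem 4.** *Let $\beta\in\{1,2\}$, $C=\epsilon I$, and let $\xi\in\Omega$ be invariant. Then $Z_\infty$ exists for all small $\epsilon$ and converges in law to the inverse-Wishart ensemble (2) if and only if (C1)–(C4) hold.*

Conditions (C1)–(C3) say that the noise is locally Gaussian, with the GOE or GUE covariance. Condition (C4) weighs rare large expansions against rare large contractions. It holds whenever $\mathbb E[X;X>1]=o(\epsilon)$. In particular, all four conditions hold for the noise of [3],
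$$\xi^{\rm G}=\exp\Big(\big(m-\tfrac{\sigma^2}2(N+2-\beta)\big)\epsilon I+\sigma\sqrt\epsilon\,B\Big).\tag{18}$$
Condition (C4) cannot be omitted. Multiply $\xi^{\rm G}$ by $e^{1/\sqrt\epsilon}$ with probability $\epsilon^{3/2}$. This preserves (C1)–(C3), and hence the limiting diffusion, but it gives $J_\epsilon\to1$.

Section IV D of [3] conjectures a Hua–Pickrell limit when $\epsilon I$ is replaced by a Gaussian source. The recursion displayed there takes the square root of a matrix that need not be positive. We read it in the order (3), which gives the same eigenvalues after a step and keeps $Z_n$ in $\mathcal H$.

**Theorem 5.** *Let $\beta\in\{1,2\}$, and let $\xi\in\Omega$ be invariant and satisfy (C1)–(C4). In (3), take $C=\nu\epsilon I+\sqrt\epsilon\,B'$, with $\nu\in\mathbb R$ and $B'$ a GOE or GUE matrix. Then $Z_\infty$ exists for small $\epsilon$. It converges in law to the invariant matrix with Hua–Pickrell eigenvalue density proportional to*
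$$|\Delta(\lambda)|^\beta\prod_i(1+\sigma^2\lambda_i^2)^{\frac\beta2(m/\sigma^2-N+1)-1}\;e^{\frac{\beta\nu}\sigma\arctan(\sigma\lambda_i)}.\tag{19}$$

Both proofs use the following estimate on the walk (5), proved in Appendix A.

**Lemma 6.** *Assume (C1)–(C3).*

*(a) If (C4) holds, then $\sup_n(S_n+\gamma\epsilon n/4)$ is almost surely finite for small $\epsilon$, and is tight.*

*(b) If $\sup_nS_n$ is tight, then (C4) holds.*

### 3.2 Convergence of the stationary laws

We prove Theorem 5 and the sufficiency in Theorem 4 together. Write $C=\nu\epsilon I+\kappa\sqrt\epsilon\,B'$, with either $\kappa=1$ or $(\nu,\kappa)=(1,0)$.

*Tightness.* Apply Lemma 6(a) to each basis vector $v$ in (5). This gives $\|M_k\|^2\le Ke^{-\gamma\epsilon k/4}$, with $K$ finite and tight. The series (4) therefore converges almost surely.

Given the $\xi_k$, its mean has norm at most $|\nu|\epsilon\sum_k\|M_k\|^2=O(K)$. Its variance is $O(\epsilon\sum_k\|M_k\|^4)=O(K^2)$. Hence $Z_\infty$ is tight in $\mathcal H$.

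*The limiting diffusion.* On $\|\eta\|\le\frac12$ we have $\xi^{1/2}=I+\eta/2-\eta^2/8+O(\|\eta\|^3)$. By (C1) and (C3), the cubic term has expectation $o(\epsilon)$. Polarizing (C3) gives
$$\mathbb E\big[\eta H\eta;\|\eta\|\le\tfrac12\big]=\sigma^2\epsilon\big((\operatorname{tr}H)I+(2-\beta)H\big)+o(\epsilon).$$
It follows that the truncated mean and covariance of a step of (3), divided by $\epsilon$, converge locally uniformly to the coefficients of the Itô equation
$$dU=\Big(\nu I+mU+\tfrac{\sigma^2}4\big((\operatorname{tr}U)I-NU\big)\Big)dt+\tfrac\sigma2\,(dB\,U+U\,dB)+\kappa\,dB'.\tag{20}$$
Here $B,B'$ are independent GOE or GUE Brownian motions. Steps larger than any fixed size have probability $o(\epsilon)$, again locally uniformly.

Equation (20) is linear, hence well posed. By [15, Theorem 11.2.3], these facts imply that $Z_{\lfloor t/\epsilon\rfloor}$ converges in law to $U_t$, uniformly for starting points in compact sets. Every limit point of the laws of $Z_\infty$ is therefore stationary for (20).

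*Uniqueness.* Two solutions with the same noise differ by $\Phi_t(U_0-U_0')\Phi_t^*$, where $\Phi_0=I$ and
$$d\Phi=\Big(\tfrac m2-\tfrac{\sigma^2}8(N+2-\beta)\Big)\Phi\,dt+\tfrac\sigma2\,dB\,\Phi.$$
By Itô's formula, $\log\|\Phi_tv\|^2$ is a Brownian motion with drift $-\gamma$. So $\Phi_t\to0$, and (20) has at most one stationary law.

*Identification.* Let $\mathcal G$ be the generator of (20), and put $q(\lambda)=\sigma^2\lambda^2+\kappa^2$. Second-order perturbation theory for the eigenvalues of $(I+\eta)(U+C)$ gives, for invariant $F$ and simple spectrum,
$$\mathcal GF=\sum_i\Big[\frac{q(\lambda_i)}\beta\,\partial_i^2F+\Big(\nu+m\lambda_i+\sum_{j\ne i}\frac{\sigma^2\lambda_i\lambda_j+\kappa^2}{\lambda_i-\lambda_j}\Big)\partial_iF\Big].$$
Let $p=|\Delta|^\beta\prod_iw(\lambda_i)$ be the density (2) or (19), with $w=0$ on $(-\infty,0]$ in the first case. It is integrable because $m<\sigma^2/\beta$. In both cases
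$$(qw)'=\beta\big(\nu+(m-(N-1)\sigma^2)\lambda\big)w.$$
Combining this with
$$\frac{q(\lambda_i)}{\lambda_i-\lambda_j}=\sigma^2\lambda_i+\frac{\sigma^2\lambda_i\lambda_j+\kappa^2}{\lambda_i-\lambda_j}$$
gives $p\,\mathcal GF=\beta^{-1}\sum_i\partial_i\big(q(\lambda_i)\,p\,\partial_iF\big)$. For $\kappa=0$ this is the zero-flux computation of [3].

Let $\pi$ be the invariant matrix law with eigenvalue density proportional to $p$. Since $p$ is locally Lipschitz, $\int\mathcal GF\,d\pi=0$ for invariant $F\in C_c^\infty(\mathcal H)$. Averaging over conjugations extends this to all $F\in C_c^\infty(\mathcal H)$. For a well-posed diffusion this identity implies that $\pi$ is stationary, by Echeverría's theorem [16, Theorem 4.9.17]. Hence $Z_\infty$ converges in law to $\pi$. ∎

### 3.3 Recovering the noise from the limit

We now prove the necessity in Theorem 4. Assume that $Z_\infty$ converges in law to an inverse-Wishart matrix $U$ with density (2). It suffices to verify (C1)–(C3) along a subsequence of any given sequence $\epsilon\to0$.

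*Step 1: a limiting generator.* Let $h(x)=\min(1,\|x-I\|^2)$. It extends continuously to the one-point compactification $\Omega\cup\{\infty\}$, with $h(\infty)=1$. Let $\chi(x)\in[0,1]$ be a smooth function of $\|x-I\|$, equal to $1$ up to radius $\frac12$ and supported in the ball $\mathcal B$ of radius $\frac34$. By invariance we may define
$$b_\epsilon I=\epsilon^{-1}\mathbb E[\chi(\xi)\eta],\qquad \Lambda_\epsilon=1+|b_\epsilon|+\epsilon^{-1}\mathbb Eh(\xi).$$
Along a subsequence, $1/\Lambda_\epsilon\to\alpha$ and $b_\epsilon/\Lambda_\epsilon\to b$. We may also assume that the measures $h(x)\,\mathbb P(\xi\in dx)/(\epsilon\Lambda_\epsilon)$ converge weakly on $\Omega\cup\{\infty\}$ to some $\varrho$. Then
$$\alpha+|b|+\varrho(\Omega\cup\{\infty\})=1.\tag{21}$$
Put $k=\varrho(\{\infty\})$, and $\Pi=\varrho/h$ on $\Omega\setminus\{I\}$. Along a further subsequence,
$$\frac{\mathbb E[\chi(\xi)\,\eta^{\otimes2}]}{\epsilon\Lambda_\epsilon}\to\Sigma+\int\chi(x)(x-I)^{\otimes2}\,\Pi(dx).$$
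Here $\Sigma\ge0$ by Fatou's lemma, and taking traces gives $\operatorname{tr}\Sigma=\varrho(\{I\})$. Both $\Sigma$ and $\Pi$ are invariant. For bounded smooth $g$ define
$$\mathcal Lg=b\,g'(I)[I]+\tfrac12g''(I)[\Sigma]+\int\big(g(x)-g(I)-\chi(x)g'(I)[x-I]\big)\Pi(dx)-k\,g(I).$$

Suppose that $g$ vanishes at $\infty$, and that $g_\epsilon\to g$ uniformly on $\Omega$ and in $C^3(\mathcal B)$. Then
$$\frac{\mathbb Eg_\epsilon(\xi)-g_\epsilon(I)}{\epsilon\Lambda_\epsilon}\to\mathcal Lg.\tag{22}$$
To see this, subtract from $g_\epsilon-g_\epsilon(I)$ its first- and second-order Taylor terms multiplied by $\chi$, and divide by $h$. The result converges uniformly to a continuous function on $\Omega\cup\{\infty\}$, equal to $0$ at $I$ and to $-g(I)$ at $\infty$.

*Step 2: stationarity.* Let $L_\epsilon$ and $L$ be the Cholesky factors of $\epsilon I+Z_\infty$ and $U$. For $F\in C_c^\infty(\Omega)$ set
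$$g_\epsilon(x)=\mathbb EF(L_\epsilon xL_\epsilon^*),\qquad g_F(x)=\mathbb EF(LxL^*).$$
The functions $L\mapsto F(LxL^*)$, for $x\in\Omega$, are uniformly bounded and equicontinuous on the triangular group. The same holds for their $x$-derivatives when $x\in\mathcal B$. Since $L_\epsilon\to L$ in law, and $g_F$ vanishes at $\infty$ by dominated convergence, (22) applies.

By (1) and the invariance of $\xi$, the matrix $L_\epsilon\xi L_\epsilon^*$ has the law of $Z_\infty$, with $\xi$ independent of $L_\epsilon$. The numerator in (22) is thus $\mathbb E[F(Z_\infty)-F(Z_\infty+\epsilon I)]$. We conclude that
$$\mathcal Lg_F=-\alpha\,\mathbb E\,F'(U)[I].\tag{23}$$

*Step 3: Fourier transform in the pivots.* For $t\in\mathbb R^N$ let $e_t(x)=\prod_ja_j(x)^{it_j}$, with pivots defined as in Section 2. Since $L$ is triangular, $e_t(LxL^*)=e_t(U)\,e_t(x)$.

Apply (23) to $F_R=e_t\,\psi(\varphi/R)$, where $\varphi(x)=\operatorname{tr}(x+x^{-1})$ and $\psi$ is a smooth cutoff equal to $1$ near $0$. On $\mathcal B$, each $x$-derivative of $\varphi(LxL^*)$ is bounded by a constant times $\varphi(LxL^*)$. The derivatives of $\psi(\varphi(LxL^*)/R)$ are therefore bounded there, uniformly in $L$ and $R$.

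Moreover $|F_R'(U)[I]|=O(1+\operatorname{tr}U^{-2})$ uniformly in $R\ge1$. This bound is integrable because $U^{-1}$ is Wishart. Dominated convergence as $R\to\infty$ gives
$$\Psi(t)\,\mathbb Ee_t(U)=-\alpha\,\mathbb E\,e_t'(U)[I],\qquad \Psi(t):=\mathcal Le_t.\tag{24}$$

By Section 3.2, the same reasoning applies to the noise (18), which has the same limit $U$. After normalization it gives (24) with $\alpha=1$ and with $\Psi$ replaced by $\Psi_0$. The function $\Psi_0$ corresponds to $(b,\Sigma,\Pi,k)=(m,\Sigma_0,0,0)$, where $\Sigma_0$ is the covariance of $\sigma B$.

The pivots of $U$ lie between its extreme eigenvalues, so their logarithms have exponential moments. Thus $\mathbb Ee_t(U)$ is real analytic in $t$, and it is nonzero on a dense set. By continuity, $\Psi=\alpha\Psi_0$.

*Step 4: identification.* The differential of $x\mapsto\log a(x)$ at $I$ sends a matrix to its diagonal. Hence $\Psi$ is a Lévy–Khintchine exponent on $\mathbb R^N$. Its killing rate is $k$, its Gaussian part is the restriction of $\Sigma$ to diagonal matrices, and its Lévy measure is the image of $\Pi$ under $\log a$, with the origin removed. These data are determined by $\Psi$.

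Consequently $k=0$, and $x_{11}=1$ for $\Pi$-almost every $x$. By invariance, $\langle v,xv\rangle=1$ holds $\Pi$-almost everywhere for a countable dense set of unit vectors $v$. Since $\Pi$ does not charge $I$, this forces $\Pi=0$.

The quadratic forms $\Sigma$ and $\alpha\Sigma_0$ agree on diagonal matrices, so by invariance they agree everywhere. Then $\Psi-\alpha\Psi_0=i(b-\alpha m)\sum_jt_j$, which gives $b=\alpha m$.

Equation (21) now reads $\alpha(1+|m|+\operatorname{tr}\Sigma_0)=1$, so $\alpha>0$. The limits in Step 1 are then exactly (C1)–(C3).

*Step 5: condition (C4).* The variable $z=\epsilon\sum_{n\ge1}e^{S_n}$ has the law of $(Z_\infty)_{11}$, so it converges in law to $U_{11}\in(0,\infty)$. Restarting the walk at its first passage above a level $r$ gives
$$\mathbb P\big(\sup_nS_n>r\big)\,\mathbb P(z>e^{-r/2})\le\mathbb P(z>e^{r/2}).$$
Hence $\sup_nS_n$ is tight, and Lemma 6(b) gives (C4). ∎

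## 4. Links with earlier works

### 4.1 Kieburg–Kösters and Kieburg–Zhang

The use of (8) and (9) to treat products and sums of invariant matrices is well established. Kieburg and Zhang [17] develop additive and multiplicative "derivative principles", and review the earlier history of the additive one. The two identities (10) are forms of this known harmonic analysis.

These principles linearize sums and products in different variables, whereas (3) alternates the two operations. The additional observation here is that the single non-symmetric operator (6) turns both into Markov steps on the same vector.

For Pólya noise, the preservation of determinantal structure under one multiplication is due to Kieburg and Kösters [13]. Corollary 3 adds the stationary state and its kernel. Relations similar to $\ell_kT=\mu_k\ell_k$, obtained by differentiating a semigroup, are used for diffusions by Assiotis [18].

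### 4.2 Continuum limits

For $\kappa=0$, equation (20) is the diffusion of [5], whose eigenvalues were matched with those of the matrix Kesten diffusion in [3]. For $\beta=2$, the continuous-time counterpart of Theorem 5 is in [6].

For $N=1$, sufficient conditions for an inverse-gamma limit go back to Dufresne [2]; see also Boenkost and Kersting [19]. Behme and Lindner [20] showed that exponential functionals need not depend continuously on the driving Lévy process. Condition (C4) identifies the exact obstruction in our setting. Its form is borrowed from the integral tests of Erickson [21] and of Goldie and Maller [22], which concern a fixed step law.

## 5. Conclusion

For Hermitian matrices, neither Gaussian noise nor a continuum limit is needed to solve the matrix Kesten recursion. Unitary invariance of the positive definite noise reduces it to $N$ scalar recursions. In both symmetry classes, (C1)–(C4) describe the whole domain of attraction of the inverse-Wishart law among such invariant noises.

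We have not obtained the finite-$\epsilon$ law for $\beta=1$, and Appendix B shows that it requires a different formula. The large $N$ asymptotics of the kernels (17) also remain to be worked out.

## Appendix A. Proof of Lemma 6

Write $X=\hat X+G-Y^0$, where
$$\hat X=X\mathbf 1_{|X|\le1},\qquad G=X\mathbf 1_{X>1},\qquad Y^0=-X\mathbf 1_{X<-1}.$$
Conditions (C1)–(C3) give
$$\mathbb E\hat X=-\gamma\epsilon+o(\epsilon),\qquad \mathbb E\hat X^2=O(\epsilon),\qquad \mathbb P(G>0)=o(\epsilon).$$
We use Kingman's inequality [23]: a walk started at $0$, with step mean $-d<0$ and step variance $v$, has expected supremum at most $v/(2d)$.

For a constant $b>0$, put $Y=Y^0+b\epsilon$ and $D_n=Y_1+\dots+Y_n$, and define
$$V(x)=\sum_{n\ge0}\mathbb P(D_n<x).$$
This is the mean first time at which $D_n\ge x$. It vanishes for $x\le0$, is nondecreasing, and satisfies
$$V(x+y)\le V(x)+V(y)\quad(y\ge0),\qquad V(x)=1+\mathbb EV(x-Y)\quad(x>0).$$
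Wald's identity for the steps $\min(Y,x)$ gives Erickson's bound $x\le V(x)\,\mathbb E\min(Y,x)\le2x$.

For $x>1$ and small $\epsilon$, the quantities $\mathbb E\min(Y,x)$ and $A_\epsilon(x)$ agree up to factors depending only on $b$. Hence (C4) is equivalent to $\mathbb EV(G)\to0$.

*(a)* Take $b=\gamma/4$. Then
$$S_n+\gamma\epsilon n/4=\sum_{i\le n}(\hat X_i+\gamma\epsilon/2)+\sum_{i\le n}(G_i-Y_i).$$
The first walk has a finite and tight supremum, by Kingman's inequality.

The maximum of the second walk up to time $n$ has the law of $w_n$, where $w_0=0$ and $w_n=(w_{n-1}+G_n-Y_n)_+$. The properties of $V$ give
$$\mathbb EV(w_{n+1})\le\mathbb EV(w_n)-\mathbb P(w_n>0)+\mathbb EV(G).$$
Summing, we find $\sum_{i<n}\mathbb P(w_i>0)\le n\,\mathbb EV(G)$. The probabilities $\mathbb P(w_i>0)$ increase with $i$. So the second walk ever becomes positive with probability at most $\mathbb EV(G)$, which tends to $0$. Once this probability is less than $1$, the supremum is almost surely finite by the zero–one law.

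*(b)* Take $b=2\gamma$, and let $R_n=\sum_{i\le n}(\hat X_i+2\gamma\epsilon)$. Kingman's inequality gives $R_n\ge\gamma\epsilon n/2-K$ for all $n$, with $K$ tight.

Consider the events $E_n=\{G_n>D_{n-1}\}$ for $n\ge1$, and let $p=\mathbb P(\bigcup_nE_n)$. On $E_n$ we have $Y_n=2\gamma\epsilon$, so
$$S_n=R_n+\sum_{i\le n}G_i-D_n\ge R_n-2\gamma\epsilon.$$
For fixed $t$, the probability that some $E_n$ occurs with $n\le t/\epsilon$ is at most $(t/\epsilon)\,\mathbb P(G>0)$, which tends to $0$. Therefore
$$\limsup_{\epsilon\to0}p\le\limsup_{\epsilon\to0}\mathbb P\big(\sup_nS_n+K\ge\gamma t/2-1\big).$$
Letting $t\to\infty$ shows that $p\to0$.

The event $E_{n+j}$ implies $G_{n+j}>Y_{n+1}+\dots+Y_{n+j-1}$. This last event is independent of the first $n$ steps, and has probability $\mathbb P(E_j)$. Decomposing at the first $E_n$ that occurs, we see that the sums $u_l=\sum_{n\le l}\mathbb P(E_n)$ satisfy $u_l\le p\,(1+u_l)$. Hence
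$$\mathbb EV(G)=\sum_{n\ge1}\mathbb P(E_n)\le\frac p{1-p}\to0.\qquad∎$$

## Appendix B. The real case at finite $\epsilon$

Let $\beta=1$, $N=2$, $C=\epsilon I$ and $Z_0=0$. We show that no differential operator with polynomial coefficients, independent of the noise and of $\epsilon$, can replace $\mathcal D$ in (14) for all polynomial $F$ and bounded noise.

Such an operator would give a polynomial $\Theta$ with $\mathbb E\det Z_n=\mathbb E\,\Theta(z^{(n)})$. Both $Z_n$ and $z^{(n)}$ are proportional to $\epsilon$, so we may take $\Theta$ homogeneous of degree two. If $\xi$ has fixed eigenvalues $t_1,t_2$, then $a_1=t_1\cos^2\vartheta+t_2\sin^2\vartheta$ with $\vartheta$ uniform, and
$$\mathbb Ea_1^2=\frac{3t_1^2+2t_1t_2+3t_2^2}8,\qquad a_1a_2=t_1t_2,\qquad \mathbb Ea_2^2=\frac{t_1+t_2}2\sqrt{t_1t_2}.$$
These three functions are linearly independent, so the case $n=1$ forces $\Theta=z_1z_2$. The case $n=2$ then requires
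$$t_1+t_2=\mathbb Ea_1+\mathbb Ea_2=\frac{t_1+t_2}2+\sqrt{t_1t_2},$$
which fails for $t_1\ne t_2$.

## References

[1] H. Kesten, *Random difference equations and renewal theory for products of random matrices*, Acta Math. **131**, 207 (1973).

[2] D. Dufresne, Scand. Actuar. J. **1990**, 39 (1990); J.-P. Bouchaud, A. Comtet, A. Georges, P. Le Doussal, Ann. Phys. **201**, 285 (1990).

[3] T. Gautié, J.-P. Bouchaud, P. Le Doussal, *Matrix Kesten recursion, inverse-Wishart ensemble and fermions in a Morse potential*, arXiv:2101.08082.

[4] B. Rider, B. Valkó, *Matrix Dufresne identities*, Int. Math. Res. Not. **2016**, 174 (2016).

[5] A. Grabsch, C. Texier, *Wigner–Smith matrix, exponential functional of the matrix Brownian motion and matrix Dufresne identity*, J. Phys. A **53**, 425003 (2020).

[6] T. Assiotis, *A matrix Bougerol identity and the Hua–Pickrell measures*, Electron. Commun. Probab. **23** (2018).

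[7] J. Arista, E. Bisi, N. O'Connell, *Matsumoto–Yor and Dufresne type theorems for a random walk on positive definite matrices*, arXiv:2112.12558.

[8] B. Kołodziejek, K. Szpojankowski, *On the empirical spectral distribution of matrix perpetuities*, arXiv:2605.31054.

[9] S. Belinschi, B. Kołodziejek, K. Szpojankowski, *Free perpetuities I: existence, subordination and tail asymptotics*, arXiv:2503.10319.

[10] J. Le Bihan, B. Kołodziejek, *Finite free perpetuities*, arXiv:2606.19115.

[11] I. M. Gelfand, M. A. Naimark, *Unitäre Darstellungen der klassischen Gruppen*, Akademie-Verlag (1957).

[12] Harish-Chandra, Amer. J. Math. **79**, 87 (1957); C. Itzykson, J.-B. Zuber, J. Math. Phys. **21**, 411 (1980).

[13] M. Kieburg, H. Kösters, *Products of random matrices from polynomial ensembles*, Ann. Inst. H. Poincaré Probab. Statist. **55**, 98 (2019).

[14] J.-F. Chamayou, G. Letac, *Explicit stationary distributions for compositions of random functions and products of random matrices*, J. Theoret. Probab. **4**, 3 (1991).

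[15] D. W. Stroock, S. R. S. Varadhan, *Multidimensional Diffusion Processes*, Springer (1979).

[16] S. N. Ethier, T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley (1986).

[17] M. Kieburg, J. Zhang, *Derivative principles for invariant ensembles*, arXiv:2007.15259.

[18] T. Assiotis, *Exact solution of interacting particle systems related to random matrices*, Commun. Math. Phys. **402** (2023).

[19] F. Boenkost, G. Kersting, *Haldane's asymptotics for supercritical branching processes in an iid random environment*, arXiv:2109.10684.

[20] A. Behme, A. Lindner, *On exponential functionals of Lévy processes*, arXiv:1301.3272.

[21] K. B. Erickson, *The strong law of large numbers when the mean is undefined*, Trans. Amer. Math. Soc. **185**, 371 (1973).

[22] C. M. Goldie, R. A. Maller, *Stability of perpetuities*, Ann. Probab. **28**, 1195 (2000).

[23] J. F. C. Kingman, *Some inequalities for the queue GI/G/1*, Biometrika **49**, 315 (1962).
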